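# A sharp grid size threshold for log Gaussian Cox processes with a land cover covariate

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a log Gaussian Cox process on the unit square with a known exponential covariance function and one covariate, the indicator of a union of discs. Its coefficient has a flat prior, and the data come from the model with an expected number of cases of order $n\to\infty$. The discretization of Beneš, Bodlák, Møller and Waagepetersen averages the covariate over the cells of an $M\times M$ grid, and it is known to converge for a fixed data set. We prove that, for a non-zero coefficient, its approximate and exact posteriors merge in total variation if and only if $M/n^{2/3}\to\infty$. The number of cells must thus grow faster than $n^{4/3}$. For $n^{1/3}\ll M\ll n^{2/3}$ the two posteriors are asymptotically singular, and the coefficient is pulled towards zero by an amount of exact order $n^{1/3}/M$. For almost every coefficient, the same threshold holds for each of a wide class of other cell values of the covariate. If the cells crossed by the edges of the discs are split instead, then $M/n^{1/2}\to\infty$ suffices.

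*Keywords:* Bernstein-von Mises theorem, disease mapping, ecological bias, infill asymptotics, spatial point process.

## 1 Introduction

One aim of disease mapping is to decide how the risk of infection depends on the type of land. Land cover enters the model through indicator functions, while computations for a log Gaussian Cox process (LGCP; Møller *et al.*, 1998) are usually done on a grid. Some cells are then partly covered, and a covariate value must be chosen for them.

Beneš *et al.* (2002), in a study of tick-borne encephalitis, use the average over the cell. They prove that, for a fixed point pattern and a compactly supported hyper prior, posterior expectations converge as the grid is refined. Their numerical results are nevertheless unstable. In their Table 2 the posterior mean of the mixed forest coefficient is $6.8$, $4.7$, $2.2$ and $-0.4$ on four successive grids. This leads to the question of how fine the grid must be relative to the amount of data.

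We answer the question for their discretization and covariance function, in a model with a single forest covariate and with all parameters other than its coefficient known. When there are of order $n$ cases and the coefficient is non-zero, the approximation is accurate if and only if the number of cells grows faster than $n^{4/3}$. Hence it can fail completely even when cells far outnumber cases.

The reason is that the Gaussian field can imitate the covariate except in a layer of width $n^{-1/3}$ along the forest edge. This layer carries the information about the coefficient, and the posterior standard deviation is of order $n^{-1/3}$. The partly covered cells make up a fraction of order $1/M$ of the window, but a fraction of order $n^{1/3}/M$ of the layer. We show that the resulting bias is of the latter order, and we determine its sign.

The model and earlier work are described in Section 2. Section 3 defines the posteriors and the constants which govern the bias. The results are stated and discussed in Section 4, and they are proved in the Appendix.

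## 2 Model and background

### 2.1 Description of the model

Let $S=[0,1]^2$. The forest $A$ is a non-empty finite union of disjoint closed discs in the interior of $S$, and $d=1_A$. The population intensity $\rho$ is positive and Lipschitz continuous on $S$. Let $Y$ be a zero-mean Gaussian field on $\mathbb R^2$ with continuous paths and
$$\operatorname{Cov}(Y(s),Y(s'))=\sigma^2\exp(-|s-s'|/\alpha).$$
Given $Y$, the cases $X$ form a Poisson process on $S$ with intensity
$$\Lambda(s)=n\rho(s)\exp\big(\beta_0d(s)+Y(s)\big).$$
Here $\beta_0$ is the true forest coefficient, and the intercept is absorbed in $n$. Only $\beta_0$ and $Y$ are unknown. We let $n\to\infty$ with everything else fixed, except that the grid size $M$ may depend on $n$. Probabilities refer to the joint law of $X$ and $Y$.

### 2.2 Previous results

Convergence of discretized posteriors for a fixed data set is studied by Beneš *et al.* (2002) and Waagepetersen (2004). Simpson *et al.* (2016) obtain the Hellinger rate $O(1/M)$ for smoother fields, and Hildeman *et al.* (2018) prove total variation convergence for Cox processes with discontinuous intensities. These results do not describe how the error depends on the amount of data.

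Averaging a covariate inside a log linear model is a classical source of ecological bias (Richardson *et al.*, 1987). Recent numerical comparisons in the presence of a Gaussian field are given by Suen *et al.* (2025) and Villejo *et al.* (2026).

The closest asymptotic work concerns Gaussian responses. Bolin and Wallin (2024) show that the coefficient of a covariate outside the Cameron-Martin space can be estimated consistently under infill. They also show that the estimate can tend to zero if the roughness of the covariate is misspecified; see also Datta and Stein (2025). We are not aware of an earlier grid size threshold for such a coefficient in an LGCP.

## 3 Bayesian analysis on a grid

### 3.1 Posterior

For a coefficient $\beta$ and a field $y$, put $\Lambda_{\beta,y}=n\rho\exp(\beta d+y)$. The log marginal likelihood is
$$\ell(\beta)=\log\int\exp\Big(\int_S\log\Lambda_{\beta,y}\,dX-\int_S\Lambda_{\beta,y}(s)\,ds\Big)P_Y(dy),\tag{1}$$
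where $P_Y$ is the law of $Y$. As in Beneš *et al.* (2002), the prior for $\beta$ is flat. The exact posterior $\Pi$ thus has density proportional to $e^{\ell(\beta)}$.

### 3.2 Discretized LGCPs

Divide $S$ into $M^2$ square cells $C_\eta$ with centres $\eta$. For a function $w$, let $w^M$ be the step function equal to $w(\eta)$ on $C_\eta$. Let $f(\eta)=|A\cap C_\eta|/|C_\eta|$, and call the cell *cut* if $0<f(\eta)<1$. The discretized intensity is
$$\Lambda^M_{\beta,y}=n\rho^M\exp(\beta\tilde d+y^M).$$
We consider the following choices of $\tilde d$.

- *Averaging:* $\tilde d=f(\eta)$ on $C_\eta$. This is equation (9) of Beneš *et al.* (2002).
- *A cell rule $T$:* $\tilde d=T(f(\eta))$ on $C_\eta$. Here $T:[0,1]\to[0,1]$ has finitely many discontinuities, and $|T(f)-f|\le Cf(1-f)$ for some $C$. Examples are averaging and the majority rule $T(f)=1(f>1/2)$.
- *Splitting:* $\tilde d=d$. The two parts of a cut cell have separate counts but a common value of the field.

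Replacing $\Lambda_{\beta,y}$ by $\Lambda^M_{\beta,y}$ in (1) defines $\ell^M$ and the approximate posterior $\Pi^M$. When a posterior is improper, we replace it by a fixed distribution. We say that $\Pi^M$ and $\Pi$ *merge* if their total variation distance $\|\Pi^M-\Pi\|$ tends to zero in probability.

### 3.3 Edge constants

For a unit vector $\nu$, let $F_\nu(x)$ be the area of $\{z\in[-\frac12,\frac12]^2:z\cdot\nu<x\}$. For a cell rule $T$, define
$$c(\beta)=\frac1{1+e^{-\beta/2}},\qquad g_\beta(f)=\big(T(f)-c(\beta)\big)\big(1-f+fe^\beta-e^{\beta T(f)}\big),$$
and let $b(\beta,\nu)=\int_{\mathbb R}g_\beta(F_\nu(x))\,dx$. With $\nu(s)$ the outward normal of $A$ and $\kappa=\alpha/(2\pi\sigma^2)$, put
$$B=\int_{\partial A}\rho(s)e^{Y(s)}b(\beta_0,\nu(s))\,ds,\qquad I=\iota(\beta_0)\kappa^{1/3}\int_{\partial A}\big(\rho(s)e^{Y(s)}\big)^{2/3}ds.\tag{2}$$
The number $\iota(\beta)>0$ depends only on $\beta$ and is defined in the proof of Lemma 1. For splitting we set $B=0$.

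## 4 Results and discussion

### 4.1 Dependence on grid size

**Theorem 1.** *Consider averaging, and let $\beta_0\ne0$. Then $\Pi^M$ and $\Pi$ merge if and only if $M/n^{2/3}\to\infty$.*

*Suppose that $M/n^{1/3}\to\infty$ and $M/n^{2/3}\to0$. Then $\|\Pi^M-\Pi\|\to1$ in probability, and a draw $\beta$ from $\Pi^M$ satisfies*
$$\beta-\beta_0=\frac{n^{1/3}}M\Big(\frac BI+o_P(1)\Big).\tag{3}$$
*The constant $B$ is non-zero, with sign opposite to that of $\beta_0$.*

In the range covered by (3), the coverage probability of an equal-tailed credible interval of any fixed level less than one tends to zero. The theorem rests on the following description of the posteriors.

**Theorem 2.** *Consider any cell rule or splitting, let $\beta_0\in\mathbb R$, and assume that $M/n^{1/3}\to\infty$. There are random variables $U_n$, $I_n$ and $B_n$ with*
$$U_n=O_P(n^{1/3}),\qquad n^{-2/3}I_n\to I,\qquad (M/n)B_n\to B$$
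*in probability, such that the statements below hold. The variables $U_n$ and $I_n$ do not depend on the discretization, and $B_n=0$ for splitting.*

*(a) With probability tending to one $\Pi^M$ is proper, and a draw $\beta$ from it satisfies*
$$\beta-\beta_0=B_n/I_n+O_P\big(n^{-1/3}+n^{2/3}M^{-2}\big).$$

*(b) In probability, $\|\Pi-N(\beta_0+U_n/I_n,\,1/I_n)\|\to0$. If $M/n^{1/2}\to\infty$, then also*
$$\big\|\Pi^M-N\big(\beta_0+(U_n+B_n)/I_n,\,1/I_n\big)\big\|\to0.$$

In particular, if $M/n^{2/3}\to\gamma\in(0,\infty)$, then in probability
$$\|\Pi^M-\Pi\|\to\frac1{\sqrt{2\pi}}\int_{|x|\le|B|/(2\gamma\sqrt I)}e^{-x^2/2}\,dx.\tag{4}$$

### 4.2 Comparison of discretizations

**Theorem 3.** *(a) Fix a cell rule $T$. For Lebesgue almost every $\beta_0$, the posteriors $\Pi^M$ and $\Pi$ merge if and only if $M/n^{2/3}\to\infty$.*

*(b) If $M=O(n^{1/3})$, then, for any $\beta_0$, no sequence of distributions computed from the $M^2$ cell counts merges with $\Pi$.*

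*(c) For splitting and any $\beta_0$, the posteriors merge whenever $M/n^{1/2}\to\infty$.*

Thus another choice of cell rule cannot improve the exponent $4/3$. Part (c) shows that the exponent is due to the treatment of the covariate, since splitting uses the same grid for the Gaussian field and adds only $O(M)$ counts.

### 4.3 Discussion

Averaging does have an advantage for weak effects. A Taylor expansion at $\beta=0$, using $F_\nu(-x)=1-F_\nu(x)$, gives
$$b(\beta,\nu)=-\frac{\beta^3}6\int F_\nu(1-F_\nu)\Big(\frac38-\big(F_\nu-\tfrac12\big)^2\Big)dx+O(\beta^4),$$
whereas $b$ is of order $\beta$ for the majority rule. The choice made by Beneš *et al.* (2002) therefore gives a small constant when $\beta_0$ is small.

We have not treated unknown covariance parameters or several covariates, and we do not claim that the condition in Theorem 3(c) is necessary. The tick data have only 446 cases, many ties, and forests smaller than a cell. Our theorems identify one source of grid sensitivity, but they do not predict the numbers obtained for those data.

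## Appendix: Proofs

The proof compares the score of $\ell^M$ with that of $\ell$ along a least favourable direction, a standard device in semiparametric Bernstein-von Mises theory (e.g. Castillo, 2012). The non-linear terms are controlled by an energy estimate for the difference between the two posterior means of the field.

### A.1 Notation

Put
$$\delta=n^{-1/3},\qquad\varepsilon=1/M,\qquad t=\varepsilon/\delta.$$
Until Section A.6 we assume that $t\to0$. Integrals without a stated domain are over $S$, and $\int w(dX-\Lambda)$ means $\int w\,dX-\int w\Lambda\,ds$.

We write $a\lesssim b$ if $a\le K_nb$, where $K_n=O_P(1)$ does not depend on the location, test function, block or shift $h$ under consideration. Between deterministic quantities, $K_n$ is a constant.

Let $1_{\rm cut}$ be the indicator of the union of the cut cells, and put
$$\tau(x)=\min\{\operatorname{dist}(x,\partial A),1\},\qquad D(x)=(1+\tau(x)/\delta)^{-3/2}.$$
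Then $\int1_{\rm cut}\lesssim\delta t$ and $\int D\lesssim\delta$.

The Cameron-Martin space $H$ of $Y$ is the Sobolev space $H^{3/2}(\mathbb R^2)$ with
$$\|w\|_H^2=(2\pi)^{-2}\int_{\mathbb R^2}q|\hat w|^2,\qquad q(\omega)=\kappa(\alpha^{-2}+|\omega|^2)^{3/2}.$$
Let $W=\Lambda$ on $S$ and $W=n$ outside $S$. Define
$$I_n=\min_{\varphi\in H}\Big\{\|\varphi\|_H^2+\int_{\mathbb R^2}W(d-\varphi)^2\Big\}.$$
From now on $\varphi$ is the minimizer, and $\psi=d-\varphi$. These functions depend on $Y$ but not on $X$, and
$$\langle\varphi,w\rangle_H=\int_{\mathbb R^2}W\psi w,\qquad w\in H.\tag{5}$$
Taking $w=\varphi$ gives $I_n=\int_A\Lambda\psi$. Finally, put
$$\tilde\psi=\tilde d-\varphi^M,\qquad j=\beta_0(\tilde d-d),\qquad B_n=\int\tilde\psi\Lambda(1-e^j).$$

### A.2 The edge layer

**Lemma 1.** *With constants depending only on the model and on $\sup_S|Y|$,*
$$|\psi|+\delta|\nabla\varphi|\lesssim D,\qquad\|\psi\|_{L^2(\mathbb R^2\setminus S)}\lesssim\delta^{11/4}.\tag{6}$$
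*Almost surely, $\sup_{\partial A}|\varphi-c(\beta_0)|\to0$ and $n^{-2/3}I_n\to I\in(0,\infty)$.*

*Proof.* Choose $K\ge2$ such that $n/K\le W\le Kn$. Then $a=1-W/(Kn)$ takes values in $[0,1-K^{-2}]$. Let $k$ have Fourier transform $Kn/(q+Kn)$. Equation (5) is equivalent to
$$\varphi=k*(d-a\psi),\qquad\text{that is,}\qquad\psi=(d-k*d)+k*(a\psi).\tag{7}$$

*The kernel.* Write $k(x)=\delta^{-2}k_\delta(x/\delta)$, so that $\hat k_\delta(\omega)=K/(K+\kappa(\delta^2\alpha^{-2}+|\omega|^2)^{3/2})$. We claim that, uniformly in $0\le\delta\le1$,
$$|k_\delta(z)|\lesssim(1+|z|)^{-5},\qquad|\nabla k_\delta(z)|\lesssim|z|^{-1}(1+|z|)^{-4}.\tag{8}$$
Subtract from $\hat k_\delta$ a fixed smooth compactly supported function equal to one on the unit disc. The derivatives of order $i$ of the difference are $O((\delta+|\omega|)^{3-i})$ for $|\omega|\le1$ and $O(|\omega|^{-3-i})$ for $|\omega|\ge1$.

Split the difference smoothly into a piece on a disc of radius $R\asymp\delta$ and pieces on dyadic annuli of radius $R\ge\delta$. Integration by parts bounds the inverse transform of each piece by $CR^2\min(R^3,R^{-3})(1+R|z|)^{-7}$, and its gradient by $R$ times this. Summation gives (8).

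Since $1-\int_{\mathbb R^2}k=O(\delta^3)$, it follows that $|d-k*d|\lesssim(1+\tau/\delta)^{-3}$. By Young's inequality, the $L^2$ norm of $d-k*d$ on $\{\tau=1\}$ is $O(\delta^3)$.

*Weighted bounds.* We use a polynomial version of the argument of Combes and Thomas (1973). Let $\varpi$ be a bounded positive weight with
$$\varpi(x)\le(1+\gamma|x-x'|/\delta)^{11/4}\varpi(x')\quad\text{for all }x,x'.$$
Convolution with $k$ has norm at most one on $L^2$. Conjugation by $\varpi$ changes this operator by at most $\int_{\mathbb R^2}|k_\delta(z)|\{(1+\gamma|z|)^{11/4}-1\}dz$ in norm. By (8) we can fix $\gamma>0$ so that this is below $K^{-2}/2$. Then $w\mapsto k*(aw)$ is a strict contraction for the norm $\|\varpi w\|_2$, uniformly in $n$, and (7) gives
$$\|\varpi\psi\|_2\lesssim\|\varpi(d-k*d)\|_2.$$

For $\varpi=(1+\gamma\tau/\delta)^{9/4}$, the right side is $O(\delta^{1/2})$. As $A$ lies in the interior of $S$, this proves the last bound in (6).

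For $\varpi(x)=(1+\gamma\tau(x)/\delta)^{3/2}(1+\gamma|x-x_0|/\delta)^{-5/4}$, the right side is $O(\delta)$. Also $\|k(x_0-\cdot)/\varpi\|_2\lesssim D(x_0)/\delta$. The Cauchy-Schwarz inequality in (7) yields $|\psi(x_0)|\lesssim D(x_0)$. The gradient bound now follows from (8) and
$$\nabla\varphi(x)=\int_{\mathbb R^2}\nabla k(x-x')\{d(x')-d(x)-a(x')\psi(x')\}\,dx'.$$

*The limiting profile.* Let $s_n\in\partial A$ converge to $s$. The functions $z\mapsto\varphi(s_n+\delta z)$ are uniformly bounded and uniformly Lipschitz. Let $\Phi$ be a subsequential limit, and put
$$d_0=1(z\cdot\nu(s)<0),\qquad\lambda=\rho(s)e^{Y(s)+\beta_0d_0},\qquad\Psi=d_0-\Phi.$$
By dominated convergence, $\Psi$ is a bounded solution of
$$\Psi=d_0-k_0*d_0+k_0*\big((1-\lambda/K)\Psi\big).\tag{9}$$
The contraction property with weight $(1+\gamma|z|)^{-5/4}$ shows that (9) has only one bounded solution.

Consider (9) for functions of $x=z\cdot\nu(s)$ alone. Since $d_0-k_0*d_0\in L^2(\mathbb R)$, a Neumann series gives a solution in $L^2(\mathbb R)$. It is bounded because the one-dimensional kernel is square integrable, so it is our $\Psi$. The series also shows that $\Phi(0)$ is continuous in $\beta_0$.

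Taking Fourier transforms in (9), we get $\Phi'\in H^2(\mathbb R)$ and $\widehat{\lambda\Psi}=-i\kappa\omega|\omega|\widehat{\Phi'}$. The multiplier is odd, so $\int_{\mathbb R}\lambda\Psi\Phi'=0$. This is an identity of Pohozaev type. On each half-line $\lambda$ is constant and $\Phi'=-\Psi'$, and therefore
$$e^{\beta_0}(1-\Phi(0))^2=\Phi(0)^2.$$
Thus $\Phi(0)$ is never $0$ or $1$, and it equals $1/2$ when $\beta_0=0$. By continuity it lies in $(0,1)$ for all $\beta_0$, whence $\Phi(0)=c(\beta_0)$. Since $s_n$ was arbitrary, the convergence is uniform on $\partial A$.

Finally, (6) and dominated convergence give
$$\frac{I_n}{n\delta}\to\int_{\partial A}\int_{-\infty}^0\lambda\Psi\,dx\,ds.$$
Rescaling $x$ gives (2), where $\iota(\beta_0)$ is the inner integral for $\kappa=\rho(s)e^{Y(s)}=1$. The limit is positive. Indeed, $\psi$ jumps by one across $\partial A$ while $|\nabla\varphi|\lesssim1/\delta$, so $I_n\ge\int\Lambda\psi^2\gtrsim n\delta$. $\square$

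In particular,
$$|\tilde\psi|\lesssim D,\qquad|\tilde\psi-\psi|\lesssim tD+1_{\rm cut}.\tag{10}$$

### A.3 The cut cells

**Lemma 2.** *Let $w$ be continuous on $S$. Let $g:[0,1]\to\mathbb R$ have finitely many discontinuities and satisfy $|g(f)|\le Cf(1-f)$. As $M\to\infty$,*
$$\frac1M\sum_\eta w(\eta)g(f(\eta))\to\int_{\partial A}w(s)\int_{\mathbb R}g(F_{\nu(s)}(x))\,dx\,ds.$$
*Consequently, $(M/n)B_n\to B$ when $t\to0$.*

*Proof.* For $s\in\partial A$, let $\eta(s)$ be the centre of its cell and put $z_M(s)=M(s-\eta(s))$. Let $L_M(s)$ be $M$ times the length of $\partial A$ in that cell. The left side equals
$$\int_{\partial A}w(\eta(s))\,\frac{g(f(\eta(s)))}{L_M(s)}\,ds.$$
The integrand is bounded, by the relative isoperimetric inequality in a square.

By stationary phase, the integral of $e^{2\pi iMl\cdot s}$ over any circular arc tends to zero for each $l\in\mathbb Z^2\setminus\{0\}$. Weyl's criterion shows that, under arc length, $(s,z_M(s))$ converges weakly to the product of arc length and the uniform law on $[-\frac12,\frac12]^2$.

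If $(s_M,z_M(s_M))\to(s,z)$ with $z$ in the open square, then the forest fraction tends to $F_{\nu(s)}(z\cdot\nu(s))$. Moreover, $L_M$ tends to the chord length $F'_{\nu(s)}(z\cdot\nu(s))>0$. For almost all $(s,z)$, the limiting fraction is a continuity point of $g$. The extended continuous mapping theorem gives the first claim, since $z\cdot\nu$ has density $F_\nu'$ when $z$ is uniform.

For a cell rule,
$$B_n=n\int(\tilde d-\varphi^M)\rho e^Y(e^{\beta_0d}-e^{\beta_0\tilde d}).$$
Only the $O(M)$ cut cells contribute. By Lemma 1, each contributes $nM^{-2}\{\rho(\eta)e^{Y(\eta)}g_{\beta_0}(f(\eta))+o(1)\}$, uniformly in $\eta$. This gives the second claim. For splitting, $j=0$ and $B_n=0$. $\square$

**Lemma 3.** *For averaging, $\beta\,b(\beta,\nu)<0$ for all $\beta\ne0$ and all $\nu$. For any cell rule and almost every $\beta_0$, $B\ne0$ almost surely.*

*Proof.* For averaging, $g_{-\beta}(f)=-e^{-\beta}g_\beta(1-f)$ and $F_\nu(-x)=1-F_\nu(x)$. It therefore suffices to prove that $g_\beta(f)+g_\beta(1-f)<0$ for $\beta>0$ and $\frac12\le f<1$.

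Let $\zeta_f$ have the triangular distribution on $[0,1]$ with mode $f$. The error formula for linear interpolation gives
$$J(f):=1-f+fe^\beta-e^{\beta f}=\tfrac12\beta^2f(1-f)Ee^{\beta\zeta_f}.$$
Now $\zeta_f$ is stochastically smaller than $\zeta_1$, and $\zeta_{1-f}$ has the law of $1-\zeta_f$. Hence
$$\frac{J(f)}{J(1-f)}\le\frac{Ee^{\beta\zeta_1}}{Ee^{\beta(1-\zeta_1)}}=\frac{\beta e^\beta-e^\beta+1}{e^\beta-1-\beta}\le e^{\beta/2},$$
where the last inequality rearranges to $\beta/2\le\sinh(\beta/2)$. So $J(f)/(J(f)+J(1-f))\le c$, where $c=c(\beta)>\frac12$. It follows that
$$\frac{fJ(f)+(1-f)J(1-f)}{J(f)+J(1-f)}\le cf+(1-c)(1-f)<c,$$
which is the required inequality.

For a general rule and fixed $Y$, $B$ is real analytic in $\beta_0$. As $\beta\to\infty$, $e^{-\beta}g_\beta(f)$ converges boundedly to $(T(f)-1)f$. This limit is non-positive, and it is negative for small $f>0$. So $B<0$ for large $\beta_0$, and its zeros are isolated. Fubini's theorem completes the proof. $\square$

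### A.4 Estimates for the field

Partition $S$ into rectangular *blocks* $Q$, made of whole cells, with sides between $\delta$ and $3\delta$. Write $\operatorname{av}_Q$ for an average over $Q$. For $w\in H$, put
$$[w]_Q^2=\int_Q\int_Q\frac{|\nabla w(x)-\nabla w(x')|^2}{|x-x'|^3}\,dx\,dx',\qquad|w|_Q=\sup_Q|w|+\delta^{1/2}[w]_Q,$$
and $\|w\|_n^2=\|w\|_H^2+n\int w^2$. Note that $\sum_Q[w]_Q^2\lesssim\|w\|_H^2$.

**Lemma 4.** *For $t\le1/2$ and $w\in H$,*
$$|w|_Q\lesssim\operatorname{av}_Q|w^M|+\delta^{1/2}[w]_Q,\qquad\operatorname{av}_Q(w^M-w)^2\lesssim t^2|w|_Q^2,\tag{11}$$
$$\sup_Sw^2\lesssim\delta\|w\|_n^2,\qquad n\int(w^M-w)^2\lesssim t^2\|w\|_n^2,\qquad\int(w^M-w)^2\lesssim\varepsilon^2\|w\|_H^2.\tag{12}$$

*Proof.* Let $L$ be the affine function which has the same mean and the same mean gradient on $Q$ as $w$. The Poincaré inequality, the embedding $H^{3/2}\subset C^0$, and scaling give
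$$\sup_Q|w-L|^2+\int_Q|\nabla(w-L)|^2\lesssim\delta[w]_Q^2.$$
Also $\sup_Q|L|$ is bounded by a constant times either of $\operatorname{av}_Q|L^M|$ and $\operatorname{av}_Q|L|$. This proves the first bound in (11), as well as its version with $w$ in place of $w^M$. It also gives $\int_Q|\nabla w|^2\lesssim|w|_Q^2$.

The same approximation on a cell $C$ gives
$$\int_C(w^M-w)^2\lesssim\varepsilon^2\int_C|\nabla w|^2+\varepsilon^3[w]_C^2.$$
Summing over cells proves the second bound in (11) and the last in (12). The other two bounds follow from $\sum_Q\delta^2|w|_Q^2\lesssim\delta^3\|w\|_n^2$. $\square$

For the exact model at the true coefficient, define
$$m_*=E[Y|X],\qquad\Lambda_*=E[\Lambda|X],\qquad\xi=Y-m_*,\qquad\theta_*=\log E[e^\xi|X].$$
Then $\Lambda_*=\Lambda e^{\theta_*-\xi}$. Let $\langle w,Y\rangle$ denote the Paley-Wiener integral. Gaussian integration by parts shows that $m_*\in H$ and
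$$E[\langle w,Y\rangle|X]=\langle m_*,w\rangle_H=\int w(dX-\Lambda_*),\qquad w\in H.\tag{13}$$
Put $U_n=\ell'(\beta_0)=\int d\,(dX-\Lambda_*)$.

The noise created by moving points to cell centres is
$$Z(w)=\int(w^M-w)(dX-\Lambda).$$
Define $u\in H$ by $\langle u,w\rangle_n=Z(w)$ for all $w\in H$. Lastly, put
$$e_1=|\xi|+\theta_*,\qquad e_2=|u|+|u^M|+|m_*^M-m_*|+\varepsilon.$$

**Lemma 5.** *Uniformly on $S$,*
$$Ee_1^4\lesssim\delta^2,\qquad E\theta_*^2\lesssim\delta^2,\qquad Ee_2^2\lesssim\delta t^2.$$
*Further, $\sup_S(|m_*|+e_1)=O_P(1)$, $\sup_S|u|=o_P(1)$, and $U_n=O_P(1/\delta)$. If $w\in H$ depends only on $Y$ and $n$, then $Z(w)=O_P(t\|w\|_n)$.*

*Proof.* All exponential moments of $\sup_S|Y|$ are finite. By Jensen's inequality, the suprema of $|m_*|$, $|\xi|$ and $\theta_*$ have exponential moments bounded in $n$.

For $s\in S$, take a square $Q\subset S$ of side $\delta$ containing $s$, and set
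$$\hat Y=\log\frac{X(Q)+1}{\int_Qn\rho e^{\beta_0d}}.$$
A Poisson variable $N$ with mean $\mu$ satisfies $E|\log((N+1)/\mu)|^p\le C_p\mu^{-p/2}$. Here $\mu\asymp1/\delta$, up to factors $\exp(\pm\sup_S|Y|)$. By Dudley's bound, the oscillation of $Y$ on $Q$ has $p$th moment $O(\delta^{p/2})$. Therefore
$$E|\xi(s)|^p\le2^pE|Y(s)-\hat Y|^p\lesssim\delta^{p/2}$$
for each $p\ge1$. Since $0\le\theta_*\le E[\xi^2e^{|\xi|}|X]$, we also get $E\theta_*^p\lesssim\delta^p$.

For the increments of $m_*$ we use the van Trees argument (Gill and Levit, 1995). For deterministic $w\in H$, put $T_w=\langle w,Y\rangle-\int w(dX-\Lambda)$. By (13), $E[T_w|X]=0$, and hence $E[T_w\xi(s)]=w(s)$. Also $ET_w^2\le\|w\|_H^2+Cn\|w\|_2^2$. Thus
$$E(\xi(s)-\xi(s'))^2\ge2(w(s)-w(s'))-\|w\|_H^2-Cn\|w\|_2^2.$$
Maximize over $w$, and subtract the result from $E(Y(s)-Y(s'))^2$. This gives
$$E(m_*(s)-m_*(s'))^2\le\int_{\mathbb R^2}|e^{i\omega\cdot s}-e^{i\omega\cdot s'}|^2\Big(\frac1q-\frac1{q+Cn}\Big)d\omega\lesssim\frac{|s-s'|^2}\delta.$$
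For $|s-s'|\le\varepsilon$ this is $O(\delta t^2)$.

Given $Y$, the $i$th cumulant of $Z(w)$ is $\int(w^M-w)^i\Lambda$ for $i\ge2$. By (12), it is at most a constant times $e^{\sup_S|Y|}t^2\|w\|_n^i$ in absolute value. This proves the claim about $Z(w)$. For deterministic $w$, it also gives $E|Z(w)|^i\lesssim t^2\|w\|_n^i$ for $i=2,6$.

Now $u(s)=Z(w_s)$, where $w_s$ represents evaluation at $s$ in the norm $\|\cdot\|_n$. We have $\|w_s\|_n^2\lesssim\delta$ by (12), and $\|w_s-w_{s'}\|_n^2\le E(Y(s)-Y(s'))^2\lesssim|s-s'|$. So $Eu(s)^2\lesssim\delta t^2$, and Kolmogorov's criterion gives $E\sup_S|u|^6\lesssim t^2$.

Finally, let $d_\delta$ be $d$ smoothed at scale $\delta$. Then $\|d_\delta\|_H^2\lesssim\delta^{-2}$, by interpolation between $H^1$ and $H^2$. By (13),
$$U_n=E\Big[\int(d-d_\delta)(dX-\Lambda)+\langle d_\delta,Y\rangle\,\Big|\,X\Big].$$
Hence $EU_n^2\lesssim n\delta+\delta^{-2}\lesssim\delta^{-2}$. $\square$

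It follows that $n\lesssim\Lambda_*\lesssim n$ and $|\Lambda-\Lambda_*|\lesssim ne_1$. By Markov's inequality,
$$\begin{gathered}\int e_1^2\lesssim\delta,\qquad\int e_2^2\lesssim\delta t^2,\qquad\int(e_1^4+De_1^2+\theta_*^2+D\theta_*)\lesssim\delta^2,\\ \int De_1\lesssim\delta^{3/2},\qquad\int(De_2+1_{\rm cut}e_1)\lesssim\delta^{3/2}t.\end{gathered}\tag{14}$$

Next fix $\beta$ and any point pattern. Let $E^M$ denote expectation over the field $y$ in the discretized posterior given $\beta$. Write $\Lambda^M=\Lambda^M_{\beta,y}$ and
$$m=E^My,\qquad\bar\Lambda=E^M\Lambda^M,\qquad\theta=\log E^Me^{y^M-m^M},\qquad V(\eta)=E^M(y(\eta)-m(\eta))^2.$$
Let $\operatorname{Var}_0$ denote variance under $P_Y$.

**Lemma 6.** *We have $V\le\sigma^2$ and*
$$0\le\log E^Me^{\pm(y(\eta)-m(\eta))}=V(\eta)/2+O(V(\eta)^{3/2}).$$
*In particular $\theta\lesssim V^M\lesssim1$. For $w\in H$ and bounded $k:S\to\mathbb R$,*
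$$2w(\eta)-\|w\|_H^2-\int\bar\Lambda(w^M)^2\le V(\eta)\le\operatorname{Var}_0\Big(y(\eta)-\int ky^M\Big)+\int k^2E^M[1/\Lambda^M].\tag{15}$$

*Proof.* The vector of values $y(\eta)$ has posterior density $e^{-\mathcal U}$ with $\nabla^2\mathcal U=P+L$. Here $P$ is the prior precision matrix, and $L$ is diagonal with entries $\int_{C_\eta}\Lambda^M$.

The inequality of Brascamp and Lieb (1976) states that a linear function $a^{\mathsf T}y$ has variance at most $E^M[a^{\mathsf T}(P+L)^{-1}a]$. For every vector $a'$,
$$a^{\mathsf T}(P+L)^{-1}a\le(a-a')^{\mathsf T}P^{-1}(a-a')+a'^{\mathsf T}L^{-1}a'.$$
Taking $a'_\eta=\int_{C_\eta}k$ and applying the Cauchy-Schwarz inequality gives the upper bound in (15).

For the lower bound, identify $w$ with its vector of grid values. Integration by parts shows that $w^{\mathsf T}\nabla\mathcal U$ has covariance $w(\eta)$ with $y(\eta)$ and has variance $w^{\mathsf T}(P+E^ML)w$. It remains to use $w^{\mathsf T}Pw\le\|w\|_H^2$.

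The choice $a'=0$ bounds the variance of $y(\eta)$ by $\sigma^2$, also after exponential tilting. Hence $E^Me^{x(y(\eta)-m(\eta))}\le e^{x^2\sigma^2/2}$ for all real $x$. Marginals of log-concave densities are log-concave (Prékopa, 1973), and the sixth central moment of a log-concave variable is at most a constant times the cube of its variance (Borell, 1974). Taylor expansion and the Cauchy-Schwarz inequality give the first claim. $\square$

### A.5 Expansion of the score

For Theorem 3(b) we need to allow a small change in the data. Let $X'=X+\Xi$ be a point pattern in $S$ such that
$$\sum_Q|\Xi|(Q)^2=O_P(1/\delta).\tag{16}$$
Compute $\ell^M$ and $E^M$ from $X'$, while the starred quantities, $u$ and $U_n$ still refer to $X$. The main case is $\Xi=0$.

**Proposition 1.** *Let $t\to0$ and $h_n\to0$, and put*
$$R(h)=(\ell^M)'(\beta_0+h)-U_n-B_n-\int\tilde\psi\,d\Xi+I_nh.$$

*(i) Uniformly for $|h|\le h_n$, $|R(h)|\lesssim n\delta(\delta+t^2+h^2)$.*

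*(ii) If $t$ and $h_n$ are $o(\delta^{1/2})$, then $\sup_{|h|\le h_n}|R(h)|=o_P(n\delta^2)$.*

*Proof.* Take $\beta=\beta_0+h$. The random bounds established above do not involve $h$, and the rest of the argument is pathwise. All estimates below are therefore uniform in $h$.

*Step 1: the equation for the means.* As in (13),
$$\langle m,w\rangle_H=\int w^M(dX'-\bar\Lambda),\qquad(\ell^M)'(\beta)=\int\tilde d\,(dX'-\bar\Lambda).\tag{17}$$
Define $v\in H$ by $m-m_*=-h\varphi+u+v$. Then
$$\bar\Lambda=\Lambda_*\exp(j+v^M+p),\qquad p=h\tilde\psi+u^M+(m_*^M-m_*)+\log(\rho^M/\rho)+\theta-\theta_*.$$
Put $\Theta=\int(\theta-\theta_*)^2$. By (10), (14) and Lemmas 5 and 6,
$$\sup_S|p|\lesssim1,\qquad|p-h\tilde\psi|\lesssim e_2+|\theta-\theta_*|,\qquad\int p^2\lesssim\delta(t^2+h^2)+\Theta.\tag{18}$$
Subtract (13) from (17), and use (5) and the definition of $u$. For $w\in H$ this gives
$$\langle v,w\rangle_H+\int w^M(\bar\Lambda-\Lambda_*)=n\int uw+\int(w^M-w)(\Lambda-\Lambda_*)+h\int_{\mathbb R^2}W\psi w+\int w^Md\Xi.\tag{19}$$

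*Step 2: the energy estimate.* Put
$$\mathcal E=\delta^3\|v\|_H^2+\int v^M(e^{v^M}-1).$$
The function $\Gamma(x)=x^2/(1+x)$ is increasing and convex on $[0,\infty)$. It satisfies $\Gamma(2x)\le4\Gamma(x)$ and $\Gamma(|z|)\le z(e^z-1)$. So (11) and Jensen's inequality give
$$\sum_Q\delta^2\Gamma(|v|_Q)\lesssim\mathcal E.\tag{20}$$
Since $x\le(2\Gamma(x))^{1/2}+2\Gamma(x)$, any numbers $r_Q\ge0$ satisfy
$$\sum_Q\delta^2r_Q|v|_Q\lesssim\Big(\sum_Q\delta^2r_Q^2\Big)^{1/2}\mathcal E^{1/2}+\mathcal E\max_Qr_Q.\tag{21}$$

For $|x|\le K$ and real $z$, there are positive constants depending only on $K$ such that
$$\begin{gathered}z(e^{z+x}-1)\ge c_Kz(e^z-1)-C_K\min(x^2,|z|),\\0\le e^{z+x}-1-z-x\le C_K\{z(e^z-1)+x^2\}.\end{gathered}\tag{22}$$
These are checked by considering $|z|\le2K+1$ and $|z|>2K+1$ separately.

Take $w=v$ in (19) and divide by $n$. Apply the first inequality in (22), with $|z|$ on the cut cells and $x^2$ elsewhere. Writing $D_Q=\sup_QD$, we note that the cut cells cover a fraction $O(tD_Q)$ of $Q$. By (6) and (11),
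$$\mathcal E\lesssim\int p^2+\sum_Q\delta^2r_Q|v|_Q+|h|\delta^{11/4}\|v\|_H,$$
where
$$r_Q=\operatorname{av}_Q|u|+t(\operatorname{av}_Qe_1^2)^{1/2}+(t+|h|)D_Q+\delta|\Xi|(Q).$$
Lemma 5, (14) and (16) give $\max_Qr_Q=o_P(1)$ and $\sum_Q\delta^2r_Q^2\lesssim\delta(t^2+h^2)+\delta^3$. Also $\|v\|_H\le\delta^{-3/2}\mathcal E^{1/2}$. Using (18) and (21), and absorbing the terms in $\mathcal E$, we obtain
$$\mathcal E\lesssim\delta(t^2+h^2)+\delta^3+\Theta.\tag{23}$$

To bound $\Theta$, let $L\ge1$. On a block with $|v|_Q\le L$, Lemma 6 gives $E^M[n/\Lambda^M]\lesssim e^L$. Apply (15) with $k=1_Q/|Q|$. The prior variance term is $O(\delta)$, and so
$$\theta\lesssim V^M\lesssim\delta+e^L/(n\delta^2)\lesssim e^L\delta\quad\text{on }Q.\tag{24}$$
On the other blocks $\theta\lesssim1$, and by (20) their total area is $\lesssim\mathcal E/\Gamma(L)$. Therefore
$$\Theta\lesssim e^{2L}\delta^2+\mathcal E/\Gamma(L),$$
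with a constant which does not depend on $L$. Choose $L=O_P(1)$ large enough for the last term to be absorbed in (23). The same division of the blocks also bounds $\int D\theta$. Together with (14), this yields
$$\mathcal E+\Theta+\int D|\theta-\theta_*|\lesssim\delta^2+\delta(t^2+h^2).\tag{25}$$

*Step 3: the score.* Use (13) and (17) with $w=\varphi$, followed by (5). We find
$$\begin{aligned}(\ell^M)'(\beta)-U_n-\int\tilde\psi\,d\Xi={}&\int(\tilde\psi-\psi)(dX-\Lambda)+\int(\tilde\psi-\psi)(\Lambda-\Lambda_*)\\&-\int\tilde\psi(\bar\Lambda-\Lambda_*)+\int_{\mathbb R^2}W\psi(u+v)-h\|\varphi\|_H^2.\end{aligned}$$
By (10), the first integral on the right has conditional variance $\lesssim n\delta t$ given $Y$. It is therefore $O_P(n\delta^2t^{1/2})$. The second is $O_P(n\delta^{3/2}t)$, by (10) and (14).

In the third integral, write
$$\bar\Lambda-\Lambda_*=\Lambda_*(e^j-1)+\Lambda_*e^j(v^M+p)+\Lambda_*e^j(e^{v^M+p}-1-v^M-p).$$
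The first part contributes $B_n+O_P(n\delta^{3/2}t)$, because $j$ vanishes off the cut cells. By (22), the last part contributes $\lesssim n(\mathcal E+\int p^2)$.

The remaining terms are linear. To estimate them, note that
$$|\tilde\psi\Lambda_*e^j-\psi\Lambda|\lesssim n(tD+1_{\rm cut}+De_1).\tag{26}$$

- The terms in $v$ are
$$\int(\psi\Lambda-\tilde\psi\Lambda_*e^j)v^M+\int\psi\Lambda(v-v^M)+n\int_{\mathbb R^2\setminus S}\psi v.$$
Use (6), (11), (26), and (21) with $r_Q=tD_Q+\operatorname{av}_Q(De_1)$. They are $\lesssim n\{(\delta+\delta^{1/2}t)\mathcal E^{1/2}+\mathcal E\}$.

- The integrals over $S$ involving $u$ and $p-h\tilde\psi$ are $\lesssim n\int D(e_2+|\theta-\theta_*|)$, by (18).

- We have $\int_{\mathbb R^2\setminus S}\psi u=Z(w)$, where $w$ represents the functional $w'\mapsto\int_{\mathbb R^2\setminus S}\psi w'$ in the norm $\|\cdot\|_n$. This $w$ does not depend on $X$, and $\|w\|_n\lesssim\delta^{11/4}$. By Lemma 5 the contribution is $O_P(nt\delta^{11/4})$.

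- The terms in $h$ are $-h\{\int\tilde\psi^2\Lambda_*e^j+\|\varphi\|_H^2\}$. By (6), (10), (14) and (26), they differ from $-hI_n$ by $\lesssim n|h|(\delta t+\delta^{3/2})$.

Collecting the bounds gives
$$\frac{|R(h)|}n\lesssim\delta^2t^{1/2}+\delta^{3/2}(t+|h|)+\delta(t^2+h^2)+\delta\mathcal E^{1/2}+\mathcal E+\Theta+\int D|\theta-\theta_*|.\tag{27}$$
Part (i) follows from (25).

*Step 4: comparison of the variances.* Now assume that $t$ and $h_n$ are $o(\delta^{1/2})$. Then $\mathcal E\lesssim\delta^2$, so (20) gives $\max_Q|v|_Q\lesssim1$. By (24), $\theta\lesssim V^M\lesssim\delta$ throughout $S$.

Let $G_s\in H$ represent evaluation at $s$ for the squared norm $\|w\|_H^2+\int\Lambda w^2$, and put $G(s)=G_s(s)$. By (12), $G(s)\lesssim\delta$. Moreover, $G_s(s')=G_{s'}(s)$ and $|G^M-G|\lesssim(\varepsilon\delta)^{1/2}=o(\delta)$.

Apply (15) with $w=G_\eta$ and $k=\Lambda G_\eta$. For $w'\in H$,
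$$w'(\eta)-\int kw'^M=\langle G_\eta,w'\rangle_H+\int k(w'-w'^M).$$
Since $\int k^2\lesssim n\delta$, the last integral is $\lesssim t\|w'\|_H$ by (12). The prior variance in (15) is the squared dual norm of this functional, so it is at most $\|G_\eta\|_H^2+o_P(\delta)$. In the lower bound, replacing $G_\eta^M$ by $G_\eta$ costs $O_P(t\delta)$, again by (12). Therefore
$$|V(\eta)-G(\eta)|\lesssim o_P(\delta)+n\int G_\eta^2\,\Delta,\qquad\Delta=|\bar\Lambda/\Lambda-1|+|\Lambda E^M[1/\Lambda^M]-1|.$$

By Lemma 6, $\bar\Lambda E^M[1/\Lambda^M]=1+O(V^M)$. Thus
$$\Delta\lesssim\min\{1,\ 1_{\rm cut}+|v^M|+|p|+e_1+\delta\}.$$
Fix $\gamma>0$. By (14), (18) and (25), the set $\{\Delta>\gamma\}$ has area $O_P(\delta t+\delta^2)=o_P(\delta)$. The complement of this set contributes $\lesssim\gamma\delta$ to $n\int G_\eta^2\Delta$. By symmetry and (12), $n\int G_s^M(s')^2ds'\lesssim\delta$ for each $s\in S$.

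Integrate the bound on $|V^M-G|$ against $D+\delta$, which is bounded and has integral $O(\delta)$. The result is $\lesssim\gamma\delta^2+o_P(\delta^2)$. Since $\gamma$ is arbitrary and $\theta=V^M/2+O_P(\delta^{3/2})$,
$$\int(D+\delta)|\theta-G/2|=o_P(\delta^2).\tag{28}$$

The function $G$ does not depend on the discretization. For fixed $n$, with splitting, $h=0$ and $\Xi=0$, dominated convergence gives $\theta\to\theta_*$ uniformly on $S$ as $M\to\infty$. Apply what has been proved to a sequence of grids so fine that $\sup_S|\theta-\theta_*|=o_P(\delta^2)$. This shows that $\theta_*\lesssim\delta$ and that (28) also holds for $\theta_*$.

For the original grids we conclude that $\int D|\theta-\theta_*|=o_P(\delta^2)$ and $\Theta\lesssim\delta\int|\theta-\theta_*|=o_P(\delta^2)$. Then (23) gives $\mathcal E=o_P(\delta^2)$, and (27) proves (ii). $\square$

### A.6 Proofs of the theorems

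*Proof of Theorem 2.* The assertions about $U_n$, $I_n$ and $B_n$ are in Lemmas 5, 1 and 2.

By Prékopa's theorem, $\ell^M$ is concave. If $(\ell^M)'(\beta_1)\le-L/\delta$, then $e^{\ell^M(\beta+\delta)}\le e^{-L}e^{\ell^M(\beta)}$ for all $\beta\ge\beta_1$. The right tail is then integrable, and
$$\Pi^M(\beta>\beta_1+\delta)\le e^{-L}.\tag{29}$$
The corresponding statement holds for the left tail.

Apply Proposition 1(i) at $h_\pm=B_n/I_n\pm L(\delta+t^2)$, noting that $B_n/I_n=O_P(t)$ and $n\delta^2=1/\delta$. Given any $L'$, we have $\pm(\ell^M)'(\beta_0+h_\pm)\le-L'/\delta$ with probability arbitrarily close to one, provided that $L$ and then $n$ are large. Together with (29), this proves (a).

If $M/n^{1/2}\to\infty$, then $t=o(\delta^{1/2})$. Put $\hat h=(U_n+B_n)/I_n=O_P(\delta+t)$. Integrating Proposition 1(ii) gives
$$\ell^M(\beta_0+h)-\ell^M(\beta_0+\hat h)=-\tfrac12I_n(h-\hat h)^2+o_P(1),$$
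uniformly on $|h-\hat h|\le L\delta$ for each fixed $L$. The tails are controlled by (29), so the normal approximation holds in total variation.

For fixed $n$ and splitting, $\ell^M\to\ell$ and $(\ell^M)'\to\ell'$ locally uniformly as $M\to\infty$, by dominated convergence. Hence $\ell$ is concave. By choosing sufficiently fine grids, we see that Proposition 1(ii) holds for $\ell$, with $B_n=0$ and $\psi$ in place of $\tilde\psi$. The same argument then gives the assertion for $\Pi$. $\square$

*Proof of Theorem 3(b).* We move some points without changing the counts. Fix a small $\gamma>0$. Since $M=O(1/\delta)$, there is a multiple $M'$ of $M$ with $1/(\gamma\delta)\le M'=O(1/\delta)$.

Consider a cut cell $C$ of the $M'$-grid, with forest fraction $f$. Move each point of $X$ in $C\setminus A$, independently with probability $\delta f$, to a uniform position in $C\cap A$. Do this in every cut cell, and call the result $X'=X+\Xi$. It has the same counts as $X$ on the $M$-grid.

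Given $Y$, $X'$ is a Poisson process. Its intensity $\Lambda'$ differs from $\Lambda$ only on a set of area $O(\delta)$, where $|\Lambda'/\Lambda-1|\lesssim\delta$. The conditional likelihood ratio therefore has second moment
$$\exp\int(\Lambda'-\Lambda)^2/\Lambda=O_P(1).$$
So the laws of $X'$ are contiguous to those of $X$. If a function of the counts merged with $\Pi(\cdot|X)$, it would also merge with $\Pi(\cdot|X')$. These two exact posteriors would then merge with each other.

Given $Y$, the number of moves is Poisson. By Lemma 2 with $g(f)=f(1-f)$, its mean is of order $\delta n/M'\asymp1/\delta$. For any partition into blocks, only $O(1/\delta)$ blocks are affected, each by a Poisson number of moves with mean $O_P(1)$. Hence (16) holds.

The proof of Theorem 2(b) now shows that $\Pi(\cdot|X')$ is asymptotically normal, with variance $1/I_n$ and with mean exceeding that of $\Pi(\cdot|X)$ by $I_n^{-1}\int\psi\,d\Xi$. By (6), each move adds at least $1-K\gamma$ to $\int\psi\,d\Xi$, where $K$ depends only on $\sup_S|Y|$. Choose $\gamma$ so that $P(K\gamma\le1/2)\ge1/2$. On this event, with probability tending to one, the two means differ by a number of standard deviations which is bounded away from zero. The two posteriors therefore do not merge. $\square$

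*Proof of Theorem 1 and Theorem 3(a), (c).* Theorem 3(c) follows from Theorem 2(b), since $B_n=0$ for splitting. If $M/n^{2/3}\to\infty$, then $B_n/\sqrt{I_n}\to0$ for every cell rule, and the posteriors again merge.

By Lemma 3, $B\ne0$ almost surely under the assumptions of Theorem 1 or Theorem 3(a), and in Theorem 1 it has the stated sign. If $M/n^{1/3}\to\infty$ and $M/n^{2/3}\to0$, then $\delta+t^2=o(t)$, and Theorem 2(a) gives (3). A draw from $\Pi$ is $\beta_0+O_P(\delta)$, so $\|\Pi^M-\Pi\|\to1$.

Finally, suppose that $M/n^{2/3}$ does not tend to infinity. Along a subsequence, either we are in the case just treated, or $M/n^{2/3}$ has a positive finite limit, or $M=O(n^{1/3})$. In the last two cases merging is excluded by (4) and by Theorem 3(b), respectively. $\square$
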